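# Counting the Local Minima of Feature and Instance Co-Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-selection looks for a rare class by choosing $m$ of $n$ examples and $r$ of $d$ features with the smallest total variance. It is usually solved by local search, and we ask how many local minima the search may face. Fix $r$, and count the solutions that every exchange of one example or one feature makes strictly worse. We prove that every data set has $O(d^r n m^r)$ of them with class size at most $m$. This is linear in $n$ in every dimension. For large $m\le n/2$ and $d\le 2^{c_r m}$, the bound is tight when $r$ is even, and tight up to a polylogarithmic factor when $r$ is odd. For one fixed prior $m/n\le 1/2$ and the same range of $d$, the maximum is $d^r n^{r+o(1)}$. The continuous relaxation behaves differently. For $r\ge3$ and a fixed $m$ divisible by $\lceil r/2\rceil$, its maximum number of strict local minima is $\Theta(n^{\lceil r/2\rceil})$, and a single exchange improves all but $O(n)$ of them.

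## 1 Introduction

A rare category is a small group of examples that agree closely on a few features. For instance, transactions from one fraud scheme may have nearly the same amount and frequency while sharing nothing else. He and Carbonell [9] proposed to find such a group and its features together, by minimizing the variance of the selected submatrix. Their algorithm, PALM, relaxes the choice of examples to a continuous problem and seeks a local minimum. They recommend restarting it several times, and they compare it with a search that exchanges one example at a time.

This raises a question that, to our knowledge, has not been studied. How many local minima can the objective have, and does relaxation change the answer?

Every local minimum is cut out of the data by a ball, so higher-order Voronoi diagrams give an upper bound. For a fixed class size, this bound grows like $n^{\lceil r/2\rceil}$. Our starting point is that a set which survives exchanges is separated from the other examples by a margin. The margin shrinks to zero near one point of the ball's boundary, but it still supports a packing argument. The relaxed problem has no such margin.

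Our results, all for fixed $r$, are of three kinds.

**Upper Bounds.** Every data set has $O(d^r n m^r)$ local minima of size at most $m$, and $O(d^r n^{r+\varepsilon})$ of any one size (Theorems 3.1 and 3.2).

**Cost of Relaxation.** For $r\ge3$ and a fixed size divisible by $\lceil r/2\rceil$, relaxation raises the worst-case count from linear to $\Theta(n^{\lceil r/2\rceil})$ (Theorem 4.1).

**Extremal Data Sets.** For large $m\le n/2$ and $d\le2^{c_rm}$, the first upper bound is attained for even $r$, and attained up to logarithms for odd $r$. For a fixed prior, the second is attained up to $n^\varepsilon$ (Theorems 5.1 and 5.2).

Section 2 covers earlier work. Sections 3, 4 and 5 present the three kinds of results. Section 6 describes the remaining gaps and Section 7 concludes. The proofs are in the appendix.

## 2 Related Work

We discuss three lines of work.

**Minimum Variance Subsets.** With the features fixed, co-selection asks for $m$ points of minimum variance. Aggarwal et al. [1] showed that an optimal set is a cell of the order-$m$ Voronoi diagram. Sudoso and Aloise [16] give semidefinite certificates and a recent account of the problem. These papers seek one optimum, whereas we count all local minima.

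**Voronoi Diagrams and $k$-Sets.** In the plane, the order-$m$ diagram has $O(m(n-m))$ cells [11]. In $\mathbb R^r$, the diagrams of order at most $m$ have $O(n^{\lceil r/2\rceil}m^{\lfloor r/2\rfloor+1})$ cells in total [7]. This is the best earlier bound we know for local minima of size at most $m$. Theorem 3.1 divides it by $(n/m)^{\lceil r/2\rceil-1}$.

Bounding a single order is an instance of the $k$-set problem in $\mathbb R^{r+1}$. There has been recent progress in dimension three [3]. For $r\ge3$, the published bounds we know have the form $O(n^{r+1-\delta_r})$ with a small $\delta_r$ [2, 15]. Theorem 3.2 reaches $n^{r+\varepsilon}$ without bounding $k$-sets.

**Local Optima of Clustering Objectives.** Telgarsky and Vattani [18] observed that optima of Hartigan's method for $k$-means satisfy a stronger separation condition than fixed points of Lloyd's method. Our margin is the analogue for a class of prescribed size. Lederman et al. [10] showed that on noisy high-dimensional mixtures Lloyd's method has many bad fixed points which Hartigan's method avoids. Manthey et al. [13] proved that finding a Hartigan optimum is PLS-complete. Bhamidi et al. [4] counted locally optimal submatrices of a Gaussian matrix for the average objective. Our counts are worst-case, and the number of selected features is fixed.

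## 3 Counting Framework

This section defines the local minima and states the upper bounds.

### 3.1 Notation

The data are $x_1,\dots,x_n\in\mathbb R^d$, with repetitions allowed. A solution is a set $I$ of $m$ examples together with a set $J$ of $r$ features. In the notation of [9], $m=np$ and $r=d_r$, where $p$ is the prior of the minority class. Implied constants depend only on $r$, and on $\varepsilon$ where it appears, unless we say otherwise.

Once $J$ is fixed, we identify each example with its projection to $\mathbb R^r$. We write $c$ for the centroid of $I$, and put
$$V(I)=\sum_{i\in I}|x_i-c|^2 .$$

### 3.2 Objective Function

The co-selection problem of [9] is the following.

**Problem 1.** Over $|I|=m$ and $|J|=r$, minimize
$$F(I,J)=\frac1m\sum_{i,k\in I}\sum_{j\in J}(x_{ij}-x_{kj})^2=2V(I).$$

We call $(I,J)$ a *local minimum* if $F$ strictly increases whenever one selected example, or one selected feature, is replaced by an unselected one. Some rule about ties is necessary, since on constant data every solution is optimal. Let $N(m)$ be the number of local minima of size $m$, and let $N_{\le}(m)=\sum_{m'\le m}N(m')$. The second quantity is the relevant one when only an upper bound on the prior is known.

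Replacing $i\in I$ by $k\notin I$ moves the centroid by $(x_k-x_i)/m$. Hence $V$ changes by
$$|x_k-c|^2-|x_i-c|^2-\frac1m|x_k-x_i|^2. \tag{1}$$
The last term is the source of the margin.

### 3.3 Upper Bounds

**Theorem 3.1.** *For every data set and every $m$,*
$$N(m)\le\binom dr\,n\,(4m)^r\qquad\text{and}\qquad N_{\le}(m)=O(d^r n m^r).$$

**Theorem 3.2.** *For every $\varepsilon>0$, every data set and every $m$, we have $N(m)=O(d^r n^{r+\varepsilon})$.*

**Proof.** See Appendices A and B.

Theorem 3.1 has a geometric explanation. Charge a local minimum to its member farthest from the centroid, and add up the unit vectors from that member to the others. Different local minima of the same size that are charged to the same example give sums at least $1/2$ apart. All of these sums lie in a ball of radius $m$.

On every data set, Theorem 3.1 also shows that all but a fraction $\delta$ of the sizes up to $m$ have $O(d^r n m^{r-1}/\delta)$ local minima. Theorem 3.2 shows that, for a fixed prior, no exceptional size exceeds this order by more than $n^\varepsilon$.

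If no two examples coincide in any $r$ features, both theorems remain true when ties are allowed. They then also bound the number of global minima.

## 4 The Relaxed Problem

For fixed features, PALM works with the following relaxation.

**Problem 2.** Minimize $\frac1m\sum_{i,k}a_ia_k|x_i-x_k|^2$ over $a\in[0,1]^n$ with $\sum_i a_i=m$.

On the feasible polytope, the objective equals $2\sum_i a_i|x_i|^2-\frac2m|\sum_i a_ix_i|^2$. It is concave, so its strict local minima are vertices, that is, indicators of $m$-sets $I$. The derivative along the edge that replaces $i$ by $k$ is $2(|x_k-c|^2-|x_i-c|^2)$. By concavity, $I$ is a strict local minimum exactly when
$$|x_i-c|<|x_k-c|\qquad\text{for all } i\in I,\ k\notin I. \tag{2}$$
Comparing with (1), we see that relaxation keeps every local minimum of Problem 1 and discards the margin.

**Theorem 4.1.** *Fix $r\ge3$ and a multiple $m$ of $\lceil r/2\rceil$. The maximum number of strict local minima of Problem 2, over $n$ examples in $\mathbb R^r$, is $\Theta(n^{\lceil r/2\rceil})$, with constants depending on $r$ and $m$. On every data set, all but at most $n(4m)^r$ of them can be strictly improved by one exchange.*

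**Proof.** See Appendix C.

Thus the Voronoi bound has the right order in $n$ for the relaxation, but not for the original problem. The theorem counts minima and does not measure their basins of attraction. It is therefore compatible with the experiments in [9], where PALM outperforms exchange search. It does suggest following PALM with an exchange phase.

## 5 Extremal Data Sets

We next give lower bounds, first for all sizes together and then for a single size.

### 5.1 Unknown Prior

**Theorem 5.1.** *There are constants $c_r,m_r>0$ with the following property. Whenever $m\ge m_r$, $n\ge2m$ and $r\le d\le2^{c_rm}$, some data set has*
$$N_{\le}(m)=\begin{cases}\Omega(d^r n m^r)&\text{if $r$ is even},\\[2pt] \Omega\big(d^r n m^r/(\log m)^{r^2-1}\big)&\text{if $r$ is odd}.\end{cases}$$

**Proof.** See Appendices D and E.

The examples are placed on rays from the origin, so that each ball in an open family is nearly balanced about its own center. In even dimension, a bounded number of rays suffices, because square roots cancel between opposite rays. A cancellation of this kind also underlies the pizza theorem [12]. In odd dimension $r\ge3$ it fails, and we use polylogarithmically many rays.

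### 5.2 Known Prior

**Theorem 5.2.** *Let $m\ge4r$, $n\ge2m$ and $r\le d\le r2^{\lfloor m/(2r)\rfloor}$. Then some data set has*
$$N(m)\ge\Big\lfloor\frac n{2m}\Big\rfloor\Big\lfloor\frac dr\Big\rfloor^r\Big(\frac m{4r}\Big)^r.$$
*When $d=r$, these solutions can all be taken to be global minima.*

**Proof.** See Appendices D and F.

Here the examples form geometric progressions on the coordinate axes, and the choices on different axes are independent. Together with Theorem 3.2, this shows that for a fixed prior $p\le1/2$, and $d$ in the stated range, the maximum of $N(pn)$ is $d^r n^{r+o(1)}$.

## 6 Discussion

Two gaps remain.

### 6.1 A Single Vanishing Prior

For one size $m$, our lower bound has order $d^r n m^{r-1}$. It is tight for $r\le2$, by the Voronoi bounds. In every dimension, it is tight for fixed $m$, and tight up to $n^\varepsilon$ for fixed $m/n$. For $r\ge3$ and intermediate $m$, our upper bound can be larger by a factor of up to $m$. We have not closed this gap.

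### 6.2 Odd Dimensions

Theorem 5.1 loses a logarithmic factor for odd $r\ge3$. We do not know whether some loss is necessary.

## 7 Conclusion

For a fixed number of selected features and a fixed class size, co-selection has only linearly many local minima in the number of examples. Its relaxation can have a number whose exponent grows with the dimension. In the parameter range of Theorem 5.1, the worst-case count over all sizes up to $m$ is $\Theta(d^r n m^r)$ for even $r$, and the same up to logarithms for odd $r$.

## Appendix

### A. Proof of Theorem 3.1

The plan is to map local minima to well-separated points of a bounded region.

Fix $J$. Call $I$ *stable* if no exchange decreases $V$ and no member coincides with a non-member. The example set of a local minimum is stable, because exchanging coincident examples leaves $V$ unchanged. It suffices to count stable sets and multiply by $\binom dr$.

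The *pivot* of $I$ is its member farthest from $c$, with ties broken by index. Translate the pivot to the origin. The choice of pivot gives the first inequality below, and (1) applied to the pivot gives the second:
$$2\langle x_i,c\rangle\ge|x_i|^2\quad(i\in I),\qquad 2\langle x_k,c\rangle\le\Big(1-\frac1{|I|}\Big)|x_k|^2\quad(k\notin I). \tag{3}$$
Define
$$U(I)=\sum_{i\in I,\ x_i\ne0}\frac{x_i}{|x_i|}.$$

Let $I\ne I'$ be stable sets with the same pivot, sizes at most $M$, and centroids $c,c'$. Put $\Delta=c-c'$ and $W=\sum_{i\in I\triangle I'}|x_i|$. Both sets contain every example at the origin, so $W>0$. By (3), $2\langle x_i,\Delta\rangle\ge|x_i|^2/M$ for $i\in I\setminus I'$. The same holds with $-\Delta$ for $i\in I'\setminus I$. Dividing by $2|x_i|$ and summing gives
$$\langle U(I)-U(I'),\Delta\rangle\ge\frac W{2M}. \tag{4}$$
In particular, $\Delta\ne0$.

**One size.** If both sizes equal $m=M$, then $W\ge m|\Delta|$. So (4) gives $|U(I)-U(I')|\ge1/2$. Since $|U(I)|\le m-1$, comparing volumes shows that each pivot has at most $(4m-3)^r$ stable sets of size $m$. This proves the first bound.

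**All sizes.** At most $n$ stable sets have their centroid at the pivot, since such a set consists of all copies of the pivot. For the remaining sets we use a normalization.

**Lemma A.1.** *The remaining stable sets with sizes in $(M/2,M]$ can be divided into $O(n)$ classes. Each class has a common pivot at the origin and, after a common rotation and scaling, satisfies*
$$\tfrac12\le|c|\le8,\qquad \big|c/|c|-e_r\big|\le\tfrac1{16}.$$

**Proof.** Write $\rho=|c|$ and $u=c/\rho$. Fix the pivot, and fix a vector $e$ from a $1/16$-net of the unit sphere with $|u-e|\le1/16$. List the nonzero examples satisfying $\langle x,e\rangle\ge|x|/8$ by increasing norm. Put $k=\lceil M/6\rceil$.

On $I$, we have $0\le\langle x,u\rangle\le|x|\le2\rho$, and $\langle x,u\rangle$ has mean $\rho$. Hence at least $|I|/3$ members, and so at least $k$, satisfy $\langle x,u\rangle\ge\rho/2$. These members have norms in $[\rho/2,2\rho]$. They are on the list, because $\langle x,e\rangle\ge|x|/4-|x|/16$.

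A listed example of norm at most $\rho/8$ satisfies $2\langle x,c\rangle\ge\rho|x|/8\ge|x|^2$. By (3) it belongs to $I$. If there are $\nu$ such examples, then $\nu+k\le M\le6k$.

The entries in positions $\nu+1,\dots,\nu+k$ therefore have norms in $(\rho/8,2\rho]$. One of these positions is among $k,2k,\dots,6k$. Classify $I$ by its pivot, by $e$ and by this position. Then rotate $e$ to $e_r$ and scale that entry to norm one. ∎

Within a class, put $P(I)=U(I)+Mc$, so that $|P(I)|\le9M$. We claim that
$$\langle P(I)-P(I'),\Delta\rangle\ge\frac W{2M}+M|\Delta|^2\ge\frac{|\Delta|}4 .$$
The first inequality is (4). The second is immediate if $M|\Delta|\ge1/4$. Otherwise, let $m,m'$ be the two sizes, and note that $W\ge|mc-m'c'|$.

- If $m=m'$, then $W\ge M|\Delta|/2$.
- If $m\ne m'$, then $W\ge|c'|-m|\Delta|\ge\frac12-M|\Delta|>M|\Delta|$.

In both cases the claim follows.

The points $P(I)$ are thus at least $1/4$ apart, so a class has at most $(72M+1)^r$ members. Summing over the classes and over powers of two $M\le2m$ gives $O(nm^r)$. ∎

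### B. Proof of Theorem 3.2

The plan is to subdivide the $(r-1)$-dimensional space of directions from the pivot to the centroid. The range of possible radii then shrinks by itself, and we never have to subdivide it.

**Lemma B.1.** *Let $f_1,\dots,f_n$ be affine functions on $\mathbb R^D$, and let $\mathcal F$ be a family of subsets of $\{1,\dots,n\}$ of equal size. Suppose that each $I\in\mathcal F$ has a point $w_I$ and a number $t_I$ such that*

1. *$f_i(w_I)\ge t_I$ for $i\in I$, and $f_i(w_I)\le t_I-1$ for $i\notin I$;*
2. *$|t_I-t_{I'}|\le\kappa|I\setminus I'|$ for all $I,I'\in\mathcal F$.*

*Then $|\mathcal F|=O(n^{D+\varepsilon})$, with a constant depending only on $D$, $\kappa$ and $\varepsilon$.*

**Proof.** Condition 1 gives
$$i\in I\setminus I'\quad\Longrightarrow\quad f_i(w_I)-f_i(w_{I'})\ge t_I-t_{I'}+1. \tag{5}$$
For $D=0$ this forces $|\mathcal F|\le1$, so assume $D\ge1$. The *oscillation* of a function on a set is its maximum minus its minimum.

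**Subdivision.** We use the weighted cutting lemma [6, 14]. Given weighted hyperplanes and $\tau\ge1$, a simplex in $\mathbb R^D$ can be divided into $O_D(\tau^D)$ simplices, each with its interior met by at most a fraction $1/\tau$ of the total weight.

We need the following consequence. For an integer $s\ge2$ and any $b$ hyperplanes, a simplex can be divided into at most $C_Ds^D$ simplices such that:

- the interior of each meets at most $b/(2s)$ of the hyperplanes;
- on each, the oscillation of every affine function is at most $1/s$ times its oscillation on the original simplex.

To see this, let $g=2(D+1)s$, and let $\lambda_0,\dots,\lambda_D$ be the barycentric coordinates. Give each of the $b$ hyperplanes weight $1/b$. Add the hyperplanes $\lambda_a=\ell/g$, for $0<\ell<g$, with weight $1/g$ each. Take $\tau=(D+2)g$.

Each piece then meets weight at most $1/g$, which gives the first property. Also, each $\lambda_a$ varies by at most $2/g$ on a piece. An affine function of oscillation $\omega$ is a constant plus $\sum_a\beta_a\lambda_a$ with $0\le\beta_a\le\omega$. This gives the second property.

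**The tree.** Fix integers $s,L\ge2$. Each node consists of a simplex, a nonempty subfamily whose points $w_I$ lie in that simplex, and a set of *active* indices. The root has the whole family, with all indices active.

At a node, put $\alpha=\min t_I-1$ and $\beta=\max t_I$, and call $\beta-\alpha$ its *height*. Subdivide using the hyperplanes $f_i=\alpha$ and $f_i=\beta$ of the nonconstant active functions. Assign each $I$ to one piece containing $w_I$, and discard empty pieces.

An active index remains active in a child if one of its hyperplanes meets the child's interior. So at most $ns^{-j}$ indices are active at a node of depth $j$. An index that stops being active is of one of two types.

- If $f_i\le\alpha$ throughout the child, or $f_i\ge\beta$ throughout it, then $i$ belongs to none or to all of the child's sets. Call it *settled*.
- Otherwise $\alpha\le f_i\le\beta$ throughout the child. Say that $i$ *retires*. Its oscillation is at most the parent's height, and it shrinks by a factor $s$ at each later step.

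**Heights.** Put $\gamma=L/(L+1)$. We claim that if $s^j\le n$, then every node of depth $j$ has height at most
$$H_j=(\kappa+1)\,n\,s^{L-\gamma j}.$$
We use induction on $j$. Suppose that a node has height $h>H_j$, and choose $I,I'$ in it with $h=t_I-t_{I'}+1$. An index that retired at a depth $\ell\le j-L$ has oscillation at most
$$H_{\ell-1}s^{\ell-j}=H_j\,s^{\gamma-(j-\ell)/(L+1)}\le H_j.$$
By (5), it is not in $I\setminus I'$. No settled index is in $I\setminus I'$ either.

Thus every index of $I\setminus I'$ was active at depth $\max(j-L,0)$, and there are at most $ns^{L-j}$ of these. Condition 2 now gives $h\le1+\kappa ns^{L-j}\le H_j$, a contradiction.

**Leaves.** No index is active once $s^j>n$. So every retirement happens at a depth $\ell$ with $s^{\ell-1}\le n$. At depth $j$, the retired function has oscillation at most
$$H_{\ell-1}s^{\ell-j}\le Bs^{-j},\qquad\text{where } B=(\kappa+1)s^{L+1}n^{1+1/(L+1)}.$$
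Take the least $j$ with $s^j>B$. At that depth, every unsettled function has oscillation below one.

Two distinct sets in one node, ordered so that $t_I\ge t_{I'}$, would have $I\setminus I'\ne\emptyset$ and so contradict (5). Hence
$$|\mathcal F|\le(C_Ds^D)^j\le(sB)^{D+\log_sC_D}.$$
Choosing $s$ and $L$ large in terms of $D$ and $\varepsilon$ proves the lemma. ∎

Now consider the stable sets of size $m$ in one class of Lemma A.1, with $M=m$. Write $c^{(r)}$ for the last coordinate of $c$, so that $15/32\le c^{(r)}\le8$. Discard the examples at the origin, which belong to every set in the class. Define $w_I\in\mathbb R^{r-1}$, $t_I$ and $f_i$ by
$$(w_I,1)=\frac c{c^{(r)}},\qquad t_I=\frac{8m}{c^{(r)}},\qquad f_i(w)=\frac{16m\,\langle x_i,(w,1)\rangle}{|x_i|^2}.$$

Condition 1 follows from (3), because $t_I/m\ge1$. All members have norm at most $16$, so
$$|t_I-t_{I'}|\le37m|c-c'|\le37\cdot32\,|I\setminus I'|,$$
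which is condition 2.

Each of the $O(n)$ classes therefore has $O(n^{r-1+\varepsilon})$ members. Adding the at most $n$ sets whose centroid is the pivot, and multiplying by $\binom dr$, proves the theorem. ∎

### C. Proof of Theorem 4.1

The lower bound places short arcs at the vertices of a simplex. It follows the linked-circle construction of quadratically many Gabriel edges in [5], and its higher-dimensional form in [8].

Put $h=\lceil r/2\rceil$. In $\mathbb R^{2h-1}\subseteq\mathbb R^r$, take unit vectors $v_1,\dots,v_h$ forming a regular simplex centered at the origin, so that $\langle v_i,v_j\rangle=-1/(h-1)$ for $i\ne j$. Take orthonormal vectors $e_1,\dots,e_h$ orthogonal to them, and define
$$\phi_j(s)=(1-\beta s^2)v_j+se_j,\qquad \beta=\frac{h-1}{2h}.$$
Let $K=\lfloor n/m\rfloor$. Place $m/h$ examples at each point $\phi_j(s)$ with $s\in\{\delta,2\delta,\dots,K\delta\}$. Put any remaining examples far away.

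Choose one parameter $s_j$ on each arc, and select all copies of the chosen points. Their centroid is
$$c=\frac1h\sum_j\big(s_je_j-\beta s_j^2v_j\big).$$
Put $S=\sum_js_j^2$. Up to errors $O(K^4\delta^4)$,
$$|\phi_j(s)|^2=1+\frac{s^2}h,\qquad \langle\phi_j(s),c\rangle=\frac{ss_j}h-\frac{s_j^2}{2h}+\frac S{2h^2}.$$
Therefore
$$|\phi_j(s)-c|^2=1+|c|^2-\frac S{h^2}+\frac{(s-s_j)^2}h+O(K^4\delta^4).$$
For small $\delta$, all $K^h$ choices satisfy (2).

For the upper bound, lift each $x$ to $(x,|x|^2)$. A set satisfying (2) is then strictly cut off by a hyperplane, and it remains so after a small perturbation into general position. By [7], $n$ points in $\mathbb R^{r+1}$ have $O(n^{\lceil r/2\rceil}m^{\lfloor r/2\rfloor+1})$ such subsets of size at most $m$.

Finally, a set that satisfies (2) and admits no improving exchange is stable. Appendix A bounds the number of these by $n(4m)^r$. ∎

### D. Adding Features and Examples

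Both remaining constructions start with $r$ features, and are then enlarged by the following lemma.

**Lemma D.1.** *Let $Y$ be a data set in $\mathbb R^r$ with at least $rk$ copies of the origin. Suppose that $Y$ has $A$ local minima of sizes at least two, each containing every copy of the origin and some other point. If $r\le d\le r2^k$, then some data set with $n$ examples and $d$ features has at least*
$$\Big\lfloor\frac n{|Y|+rk}\Big\rfloor\Big\lfloor\frac dr\Big\rfloor^rA$$
*local minima with the same sizes.*

**Proof.** Divide the features into $r$ groups of nearly equal size. In group $j$, each feature copies coordinate $j$ of $Y$. Replace $rk$ copies of the origin by $2rk$ *tags*, assigning $2k$ tags to each group.

Label the features in a group by distinct $k$-subsets of that group's tags. This is possible because $\binom{2k}k\ge2^k$. A feature takes a large value $L$ on the tags of its own group that lie outside its label, and takes the value zero on all other tags.

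Select one feature from each group. The projection is $Y$ together with $rk$ distant points. By (1), each given local minimum still survives all exchanges of examples when $L$ is large. Its variance in each selected feature does not depend on $L$.

In any unselected feature, this set contains a tag of value $L$ and a point whose value does not depend on $L$. So for large $L$, every exchange of features also increases $F$.

Take $\lfloor n/(|Y|+rk)\rfloor$ translates of this data set, far apart in every feature. Put the leftover examples far from everything else and from each other. ∎

### E. Proof of Theorem 5.1

We first construct points for which many balls are nearly balanced. We then add a few points that balance many of these balls exactly. Let $K$ be a large integer. Throughout, $B(c,\rho)$ is a closed ball with $|c|\le1/8$ and $1\le\rho\le2$.

**Choosing the rays.** For a unit vector $u$, put $\xi=\langle c,u\rangle$ and $\tau=\rho^2-|c|^2$. The ray in direction $u$ leaves the ball at distance $s(u)=\xi+\sqrt{\xi^2+\tau}$. Define
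$$G(u)=\int_0^{s(u)}(su-c)\,s^{r-1}\,ds=\frac{s(u)^{r+1}}{r+1}\,u-\frac{s(u)^r}r\,c .$$
The mean of $G$ over the unit sphere is zero, because $\int_{B(c,\rho)}(x-c)\,dx=0$.

By Tchakaloff's theorem [17], for each $L$ there are $O(L^{r-1})$ unit vectors $u_a$, with positive weights $\omega_a$ summing to one, that give the exact spherical mean of every polynomial of degree at most $L$. At the cost of doubling their number, we make the rule invariant under $u\mapsto-u$. Let $Q$ be the number of nodes. We choose $L$ so that, uniformly in $c$ and $\rho$,
$$\sum_a\omega_aG(u_a)=O(1/K). \tag{6}$$

- Suppose $r$ is even. The roots of $s^2-2\xi s-\tau$ are $s_+=s(u)$ and $s_-=-s(-u)$, and
$$G(u)+G(-u)=\frac{s_+^{r+1}+s_-^{r+1}}{r+1}\,u-\frac{s_+^r+s_-^r}r\,c .$$
This is symmetric in the roots, so it is a polynomial in $u$ of degree at most $r+2$. Taking $L=r+2$ makes the sum in (6) zero, with $Q=O(1)$.
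- Suppose $r$ is odd. The function $\xi+\sqrt{\xi^2+\tau}$ is analytic and uniformly bounded on the complex disc $|\xi|\le1/2$, and we only use $|\xi|\le1/8$. Taylor expansion approximates $G$ within $O(4^{-L})$ by a polynomial of degree at most $L$. Taking $L=\lceil\log_2K\rceil$ gives (6), with $Q=O((\log K)^{r-1})$.

**Placing the points.** On ray $a$, place a point at each distance $s\le3$ for which $K\omega_as^r/r$ is a positive integer. This gives a set $Y$ of $O(K)$ points.

On each ray, the counting function differs from $K\omega_as^r/r$ by less than one. Integration by parts shows that the sum of $y-c$ over the ray's points in the ball is $K\omega_aG(u_a)+O(1)$. Hence, by (6),
$$\Big|\sum_{y\in Y\cap B(c,\rho)}(y-c)\Big|\le C_0Q. \tag{7}$$

Move all points of norm at most $1/2$ to the origin. They sum to zero by symmetry, and they lie in every ball considered, so (7) is unchanged. The origin now has at least $c_1K$ copies, for a constant $c_1>0$.

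**Finding gaps.** For each $c$, the distances from $c$ to the points of $Y$ divide $[1,2]$ into $O(K)$ intervals. For a small constant $\eta>0$, the intervals shorter than $\eta/K$ have total length at most $1/2$.

Some ray has weight at least $1/Q$. Its points with norms between $1/2$ and $3$ have spacing $O(Q/K)$, so every interval has length $O(Q/K)$. Thus $\Omega(K/Q)$ intervals have length at least $\eta/K$.

Each such interval, with left endpoint $\rho$, determines a different set $I=Y\cap B(c,\rho)$. Let $R_I$ be the set of centers $c$ from which $I$ arises in this way. Integrating over $c$ gives
$$\sum_I\operatorname{vol}(R_I)=\Omega(K/Q).$$

**Balancing exactly.** Put $g=\lceil8C_0Q\rceil$. The set $I$ together with $g$ copies of a point $v$ has centroid $c$ exactly when
$$v=c-\frac1g\sum_{y\in I}(y-c).$$
For $c\in R_I$, inequality (7) gives $|v|\le1/4$. For fixed $I$, the map $c\mapsto v$ is a homothety of ratio $1+|I|/g=\Omega(K/Q)$.

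The images of the sets $R_I$ therefore have total volume $\Omega((K/Q)^{r+1})$, and all lie in a ball of radius $1/4$. So some $v$ belongs to $\Omega((K/Q)^{r+1})$ of the images. Add $g$ copies of this $v$ to the data and to each corresponding $I$.

Each resulting set has its centroid at the center of its ball, and $v$ lies inside that ball. The squared distance from the centroid to any non-member exceeds that to any member by at least $2\eta/K$.

Finally, replace every point by $\mu$ copies. All pairwise distances are at most $6$, so the change (1) is at least
$$\frac{2\eta}K-\frac{36}{\mu c_1K}.$$
This is positive for a large constant $\mu$. We have obtained $\Omega((K/Q)^{r+1})$ local minima on $O(K)$ points.

Choose $K=\Theta(m)$ so that there are at most $m$ points. Apply Lemma D.1 with $k=\lfloor c_1K/r\rfloor$. This gives $N_\le(m)=\Omega(d^r n m^r/Q^{r+1})$, as required. ∎

### F. Proof of Theorem 5.2

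We choose a geometric progression whose ratio makes all the natural choices on one axis tie. Put
$$K=\Big\lfloor\frac m{4r}\Big\rfloor,\qquad q=\frac{m+2}{m-2},\qquad \lambda=\frac{K-1}2,\qquad \Lambda=\{-\lambda,-\lambda+1,\dots,\lambda\}.$$
On each coordinate axis, place two copies of $q^i$ and two copies of $-q^{-i}$ for every $i\in\Lambda$. Place $m-2rK$ examples at the origin. In total there are at most $3m/2$ examples.

For a subset $T$ of the nonzero examples on one axis, define
$$E(T)=\sum_{s\in T}(s^2-1)-\frac1m\Big(\sum_{s\in T}s\Big)^2=\min_y\Big[my^2+\sum_{s\in T}(s^2-2sy-1)\Big].$$
For $\ell\in\Lambda\cup\{-\lambda-1\}$, let the *window* $T_\ell$ consist of both copies of $q^i$ for $i\le\ell$ and both copies of $-q^{-i}$ for $i>\ell$. There are $K+1$ windows, each of size $2K$.

**Every minimizer of $E$ is a window.** Let $T$ be a minimizer, and let $y=\frac1m\sum_{s\in T}s$. Adding an example with $s^2-2sy-1\le0$ does not increase the bracket at $y$. Neither does removing one with $s^2-2sy-1\ge0$. Either operation moves the minimizing value of $y$, so it would strictly decrease $E$.

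Hence no example is a root of $s^2-2sy-1$, and $T$ consists of the examples between the two roots. The roots have the form $-1/z$ and $z$ with $z>0$. Thus $T$ is a window.

**All windows tie.** Since $2/(q-1)=m/(q+1)$, the sum of $T_\ell$ is
$$S_\ell=\frac m{q+1}\big(q^{\ell+1}-q^{-\ell}\big).$$
It follows that $S_\ell-S_{\ell-1}=2(q^\ell+q^{-\ell})$ and $S_\ell+S_{\ell-1}=m(q^\ell-q^{-\ell})$. Therefore
$$E(T_\ell)-E(T_{\ell-1})=2(q^{2\ell}-q^{-2\ell})-\frac{S_\ell^2-S_{\ell-1}^2}m=0.$$

**Combining the axes.** If an $m$-set $I$ has nonzero part $T^{(j)}$ on axis $j$, then
$$V(I)=\sum_jE(T^{(j)})+\sum_j|T^{(j)}|.$$
The last sum is at least $2rK$, with equality exactly when $I$ contains every copy of the origin. So the global minima are precisely the sets consisting of the copies of the origin and one window on each axis.

There are $(K+1)^r\ge(m/4r)^r$ such sets. Any two differ by at least two exchanges, so each is a local minimum in our strict sense.

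The origin has at least $m/2$ copies, so Lemma D.1 with $k=\lfloor m/(2r)\rfloor$ gives the stated count. When $d=r$, take $k=0$ instead. An $m$-set that meets two distant translates, or contains a leftover example, has very large variance. Hence all the counted solutions remain global minima. ∎
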